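\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}

\title{Near-optimal route removal in routing games with bounded treewidth and few origin-destination pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forbidding some routes of a congested network can lower the travel time at Wardrop equilibrium. Verbree and Cherukuri studied this version of Braess's paradox and asked whether the routes to remove can be selected efficiently. We give a polynomial-time approximation scheme for the best selection when the treewidth and the number of origin-destination pairs are fixed and the edge costs are polynomials of fixed degree with nonnegative coefficients. For affine costs, the exponent of the running time does not depend on the accuracy. The scheme also gives a near-optimal schedule of removals for proportionally varying demand. Unless $\mathrm{P}=\mathrm{NP}$, and even for affine costs, no approximation scheme exists if the bound on the treewidth or the bound on the number of pairs is dropped, and no fully polynomial scheme exists for one pair on three vertices with parallel edges. The main tool is an exchange lemma, which shows that the travel times through a part of the network can be summarized by approximations of a few concave functions.
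\end{abstract}

\section{Introduction}
A navigation service that proposes routes decides, in effect, which routes exist. If drivers choose selfishly among the proposals, traffic settles at a Wardrop equilibrium (WE), and a shorter list can produce a better equilibrium. This is Braess's paradox (BP) for routes. It occurs even in series-parallel networks with one origin-destination (OD) pair, where closing a road never helps.

For one OD pair and affine costs, Verbree and Cherukuri~\cite{VC} describe this paradox through a family of upper bounds on the achievable cost, indexed by sets of routes. They ask whether the sets that give the tightest bounds can be selected efficiently. They also ask about more general costs and several OD pairs. There can be doubly exponentially many sets of routes, and whether a route should be kept depends on its whole length, so the choice does not split into decisions about single roads. We show that the best equilibrium can nevertheless be approximated to any fixed accuracy in polynomial time, provided that the treewidth, the number of OD pairs and the degree of the polynomial costs are bounded.

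\subsection*{Literature review}
Most algorithmic work on BP~\cite{Braess} concerns the removal of edges. Roughgarden~\cite{Rough} showed that for affine costs it is NP-hard to approximate the best subnetwork within any factor below $4/3$. An additive approximation for networks with few and short routes is given in~\cite{FKS}. For the related problem of investing in edges, there is an approximation scheme on series-parallel networks~\cite{BLS}. Structures that exclude the paradox are studied in~\cite{Milch,CWY}.

For the removal of routes, heuristics are proposed in~\cite{Burov}. The paper~\cite{VC} gives tractable sufficient conditions for BP, and an exact condition that ranges over all sets of routes. The closest algorithmic work is that of Correa, Schulz and Stier-Moses~\cite{CSS} on minimizing the largest cost of a used route. For one OD pair and affine costs, they prove that this problem is NP-hard, that the WE is a $4/3$-approximation, and that some optimal flow gives all used routes the same cost. The last fact makes their problem equivalent to optimal route removal. They also show that it fails for nonlinear costs. We know of no earlier approximation scheme for either problem, even on series-parallel networks.

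Our algorithm keeps one representative from each class of similar partial solutions, an idea that goes back to~\cite{IK}. Its analysis uses the semiconvexity of dual potentials, which is familiar from optimal transport~\cite{GM}. For affine costs it also uses the small metric entropy of concave functions~\cite{Bron}. We prove the forms of these two facts that we need.

\subsection*{Statement of contributions}
Throughout, edge costs are polynomials with nonnegative coefficients. This includes the quartic costs commonly used in transportation planning.
\begin{enumerate}
\item For fixed treewidth, number of OD pairs, degree and $\eps>0$, we compute in polynomial time a set of routes whose total cost at WE is within a factor $1+\eps$ of the best possible (Theorem~\ref{thm:main}). For affine costs, the exponent of the running time is independent of $\eps$ and of the treewidth. The same holds for the maximum-cost problem of~\cite{CSS} with one OD pair and costs of any fixed degree.
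\item Under the same assumptions, we compute a near-optimal schedule of removals over any given range of proportional demands. For one OD pair and affine costs the schedule covers all demands (Corollary~\ref{cor:demand}).
\item For affine costs, we show that no approximation scheme exists if either the treewidth or the number of OD pairs is unrestricted, unless $\mathrm{P}=\mathrm{NP}$. On three vertices with parallel edges and one OD pair, detecting BP is strongly NP-hard, and there is no fully polynomial scheme unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
\end{enumerate}

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. Powers of two may have negative exponents. The encoding length of an instance is $|I|$. The treewidth of a directed multigraph is that of its underlying undirected graph.

\section{Model and problem statement}
Consider a directed multigraph with edge set $\EE$, where $m=|\EE|\ge2$, without loops or isolated vertices. There are $K$ OD pairs. Pair $k$ has distinct endpoints, a rational demand $D_k>0$, and a nonempty set $\PP_k$ of \emph{routes}, consisting of all simple paths from its origin to its destination. The routes are not listed in the input.

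A \emph{flow} $f$ assigns nonnegative amounts to the routes of each pair. It is \emph{feasible} if pair $k$ sends exactly $D_k$ for every $k$. The load on edge $e$ is denoted $f_e$. The cost $C_e$ of edge $e$ is a polynomial of degree at most $r$, where $r\ge1$, with nonnegative rational coefficients. Hence
\begin{equation}\label{eq:growth}
C_e(\theta x)\le\theta^rC_e(x)\qquad\text{for all }\theta\ge1,\ x\ge0.
\end{equation}
For a vector $c$ of edge loads and a route $p$, put $C_p(c)=\sum_{e\in p}C_e(c_e)$ and $N(c)=\sum_ec_eC_e(c_e)$.

\begin{definition}[Modified games]
A \emph{selection} $\RS=(\RS_1,\dots,\RS_K)$ consists of nonempty sets $\RS_k\subseteq\PP_k$ of routes to keep. A WE of $\RS$ is a feasible flow in which each pair $k$ uses only routes of minimum cost in $\RS_k$. We denote this cost by $\lambda_k(\RS)$ and put
\[
\Lambda(\RS)=\sum_{k\in[K]}D_k\lambda_k(\RS),\qquad \Lambda^*=\min_{\RS}\Lambda(\RS).
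\]
The game is \emph{subject to BP} if $\Lambda^*<\Lambda(\PP_1,\dots,\PP_K)$.
\end{definition}

The WE of $\RS$ are the minimizers of $\sum_e\int_0^{f_e}C_e(x)\,dx$ over the feasible flows on $\RS$. They exist and all have the same edge costs~\cite{BMW}, so $\lambda_k(\RS)$ is well defined.

Our problem is to list a selection with $\Lambda(\RS)\le(1+\eps)\Lambda^*$. For $K=r=1$, the number $\Lambda^*/D_1$ is the tightest of the upper bounds in~\cite[Lemma~5.12]{VC}.

\begin{example}[A chain of parallel edges]\label{ex:chain}
Put $n$ stages in series, each consisting of two parallel edges with costs $x^r$ and $1$, and let the demand be $1$. The WE has cost $n$. Now keep only the $n$ routes that contain exactly one constant edge. The uniform flow on them is a WE, with cost $1+(n-1)(1-1/n)^r$. For $n=2$ and $r=1$ this is an example from~\cite{VC}, and the cost falls from $2$ to $3/2$. For large $r$, a fraction $1/n$ of the drivers in each stage accounts for nearly all the time spent there. A summary of a part of the network must therefore allow for very uneven travel times.
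\end{example}

\section{Preliminaries}
For $X\subseteq\EE$, let $\partial X$ consist of all origins and destinations, together with the vertices incident with both an edge in $X$ and an edge outside $X$. Treewidth enters only through the following standard fact.

\begin{proposition}[Balanced partitions]\label{prop:part}
If the network has treewidth at most $w$, there are partitions $\Pi_0,\dots,\Pi_H$ of $\EE$, with $H=O(\log m)$, such that:
\begin{enumerate}
\item $\Pi_0$ consists of the single edges and $\Pi_H=\{\EE\}$;
\item for $h\ge1$, each block of $\Pi_h$ is the union of one or two blocks of $\Pi_{h-1}$, called its children;
\item each block $X$ satisfies $|\partial X|\le 3w+3+2K$.
\end{enumerate}
They can be computed in time $g(w)m^{O(1)}$ for some function $g$.
\end{proposition}
\begin{proof}
A rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log m)$ can be computed in this time~\cite{Bod,BH}. Assign each edge to a bag containing its ends, and attach to each bag a balanced binary tree whose leaves are the assigned edges. Split nodes with three children, and delete subtrees containing no edge. For each node, let $X$ be the set of edges below it. The vertices incident with both $X$ and $\EE\setminus X$ lie in one bag. Let $\Pi_h$ be given by the maximal subtrees of height at most $h$.
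\end{proof}

The algorithm will search for one of two kinds of approximate solution. We refer to the two searches as its \emph{two-sided} and \emph{one-sided modes}.

\begin{definition}[Certificates]
Let $\gamma\in(0,\frac12]$ and targets $L_1,\dots,L_K>0$ be given, and put $Z=\sum_kD_kL_k$. Consider a vector $c$ of edge loads and a flow $f$ such that $f_e\le c_e$ for all $e$ and each pair $k$ sends at least $(1-\gamma)D_k$. Then $(c,f)$ is
\begin{itemize}
\item a \emph{two-sided certificate} if $N(c)\le(1+\gamma)Z$ and $|C_p(c)-L_k|\le\gamma L_k$ for every route $p$ used by a pair $k$;
\item a \emph{one-sided certificate} if $C_p(c)\le(1+\gamma)L_k$ for every route $p$ used by a pair $k$.
\end{itemize}
\end{definition}

\begin{lemma}[From a two-sided certificate to a WE]\label{lem:cert}
Let $\sqrt\gamma\le1/(10r)$, let $(c,f)$ be a two-sided certificate, and let $\RS$ consist of the routes used by $f$. Then $\Lambda(\RS)\le(1+9r\sqrt\gamma)Z$.
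\end{lemma}
\begin{proof}
Let $x$ be the loads of a WE of $\RS$, and write $\Lambda=\Lambda(\RS)=N(x)$. Each route in $\RS_k$ costs at least $\lambda_k(\RS)$ under $x$ and at least $(1-\gamma)L_k$ under $c$. Therefore
\[
\sum_ec_eC_e(x_e)\ge\sum_ef_eC_e(x_e)\ge(1-\gamma)\Lambda,\qquad \sum_ex_eC_e(c_e)\ge(1-\gamma)Z.
\]
It follows that the nonnegative numbers $\Delta_e=(C_e(x_e)-C_e(c_e))(x_e-c_e)$ have sum at most $\gamma\Lambda+2\gamma Z$.

Put $t=\sqrt\gamma$. If $x_e\le(1+t)c_e$, then $c_eC_e(x_e)\le(1+t)^rc_eC_e(c_e)$ by~\eqref{eq:growth}. Otherwise $c_e<(x_e-c_e)/t$, and so $c_eC_e(x_e)\le c_eC_e(c_e)+\Delta_e/t$. Summing over the edges gives
\[
(1-t^2)\Lambda\le(1+t)^r(1+t^2)Z+t\Lambda+2tZ.
\]
Since $rt\le1/10$, this implies $(1-2t)\Lambda\le(1+5rt)Z$, and the claim follows.
\end{proof}

For affine costs, upper bounds on the route costs suffice. For $K=1$ this fact is due to~\cite{CSS}.

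\begin{lemma}[Equalizing affine costs]\label{lem:fair}
Let $r=1$. Given a feasible flow as a list of routes, in which each route used by pair $k$ costs at most $M_k$, one can compute in polynomial time a selection with $\Lambda(\RS)\le\sum_kD_kM_k$.
\end{lemma}
\begin{proof}
Start with the selection $\RS$ of used routes. Minimize $\sum_kD_kt_k$ over the feasible flows $f$ on $\RS$ and the numbers $t_k$ satisfying $C_p(f)\le t_k$ for all $p\in\RS_k$. This is a linear program of value at most $\sum_kD_kM_k$. Take an optimal vertex. If some route has zero flow, delete it and repeat, which does not increase the value.

Eventually all $n$ remaining routes have positive flow. There are $n+K$ variables and $K$ demand equations, so at a vertex all $n$ cost inequalities are tight. The flow is then a WE of $\RS$.
\end{proof}

\section{Selecting routes: an approximation scheme}
The main result is the following.

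\begin{theorem}[Near-optimal route removal]\label{thm:main}
Consider games with $K$ OD pairs, on networks of treewidth at most $w$, whose costs are polynomials of degree at most $r$ with nonnegative rational coefficients. Let $\eps\in(0,1]$ be rational. There are functions $g_1,g_2,g_3$ such that the following hold.
\begin{enumerate}
\item A selection with $\Lambda(\RS)\le(1+\eps)\Lambda^*$ can be computed in time $|I|^{g_1(w,K)(r/\eps)^6}$.
\item If $r=1$, such a selection can be computed in time $g_2(w,K,\eps)|I|^{O(K)}$.
\item If $K=1$, a feasible flow that minimizes the largest cost of a used route up to a factor $1+\eps$ can be computed in time $g_3(w,r,\eps)|I|^{O(1)}$.
\end{enumerate}
\end{theorem}

The algorithm assembles pieces of routes along the partitions of Proposition~\ref{prop:part}. There are $O(\log m)$ levels, so we can afford an error of order $1/\log m$ per level. The difficulty is to achieve this accuracy while storing only polynomially many partial solutions.

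Until Section~\ref{sec:proof}, fix a mode, a rational $\gamma\in(0,\frac12]$, and rational targets $L_k>0$. Put $\xi=\gamma^2/(8r)$. Let $c_{\min}\le1$ be the largest power of two such that, for all $e$,
\begin{equation}\label{eq:cmin}
C_e(c_{\min})-C_e(0)\le\frac{\xi}{m}\min_kL_k,\qquad c_{\min}C_e(c_{\min})\le\frac{\xi}{m}Z.
\end{equation}
The \emph{grid loads} are the numbers $c_{\min}(1+\xi)^i$ for $i=0,1,\dots$, up to the first that exceeds $\sum_kD_k$. Their number and encoding lengths are polynomial in $|I|$, $1/\xi$ and the encoding length of the targets.

\subsection{Partial solutions}
A \emph{fragment} of a block $X$ is a nonempty subset of $X$ that forms vertex-disjoint directed paths with ends in $\partial X$. Its \emph{pattern} records, for each of these paths, the sequence of vertices of $\partial X$ on it. If a route $p$ has an edge in $X$, then $p\cap X$ is a fragment. A pattern is determined by the successor, if any, of each vertex of $\partial X$. Hence each block has at most $Q$ patterns, where $Q$ depends only on $w$ and $K$.

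\begin{lemma}[Swapping fragments]\label{lem:swap}
Let $p\in\PP_k$, and let $\sigma$ be a fragment of $X$ with the same pattern as $p\cap X$. Then $(p\setminus X)\cup\sigma\in\PP_k$.
\end{lemma}
\begin{proof}
Replace each maximal subpath of $p$ in $X$ by the corresponding path of $\sigma$. The result is a walk that visits the same sequence of vertices of $\partial X$ as $p$ does. The other vertices of $\sigma$ are distinct and are incident with no edge outside $X$. So no vertex is repeated.
\end{proof}

\begin{definition}[Stocks and profiles]
A \emph{stock} on $X$ consists of grid loads $(c_e)_{e\in X}$ and finitely many \emph{items}. An item is a pair $(k,\sigma)$, where $k\in[K]$ and $\sigma$ is a fragment of $X$. It has a \emph{mass} $a\ge0$ and a \emph{length} $z=\sum_{e\in\sigma}C_e(c_e)/L_k$. We require that all lengths are at most $2$, and that for each edge $e$ the sum of $D_ka$ over the items containing $e$ is at most $c_e$. The \emph{price} of the stock is $\sum_{e\in X}c_eC_e(c_e)$.

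A \emph{profile} $\mu$ is a finite list of atoms $(z,a)$ with $z\in[0,2]$ and $a\ge0$. We regard it as a measure and put
\[
W(\mu)=\int z\,d\mu(z),\qquad \Phi_\mu(s)=\int\min\{z,s\}\,d\mu(z)\quad(s\ge0).
\]
For each OD pair and pattern, the corresponding items of a stock form a profile.
\end{definition}

The function $\Phi_\mu$ is concave and nondecreasing. It vanishes at $0$ and equals $W(\mu)$ on $[2,\infty)$. Its slope is at most the mass of $\mu$.

We next measure how well stocks on different blocks fit together. A route of length $z$ earns the reward
\[
U(z)=\Bigl(1-\frac{(z-1)^2}{\gamma^2}\Bigr)_+\ \text{ in two-sided mode},\qquad
U(z)=\Bigl(1-\frac{(z-1)_+^2}{\gamma^2}\Bigr)_+\ \text{ in one-sided mode}.
\]
In both modes, $U$ is $(2/\gamma)$-Lipschitz and $U(z)+z^2/\gamma^2$ is convex.

Fix a partition $\Pi_h$ and an OD pair $k$. A \emph{position} is a block of $\Pi_h$ together with one of its patterns, so there are at most $mQ$ positions. The \emph{shape} of a route $p\in\PP_k$ is the set of positions of its nonempty fragments $p\cap X$. A \emph{system} $\boldsymbol\mu$ assigns a profile to every position. A \emph{column} $j$ consists of the shape of some route and one atom from each position in that shape. Its length $z_j$ is the sum of the lengths of these atoms. Define
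\begin{equation}\label{eq:val}
\val_k(\boldsymbol\mu)=\max\Bigl\{\sum_jg_jU(z_j)\ \Big|\ g\ge0,\ \sum_jg_j\le1,\ \sum_{j\ni i}g_j\le a_i\text{ for each atom }i\Bigr\}.
\end{equation}
Stocks on all blocks of $\Pi_h$ give a system for each OD pair. By Lemma~\ref{lem:swap}, the items in any column of such a system form a route.

\subsection{Exchanging profiles}
\begin{lemma}[Exchange lemma]\label{lem:exch}
Let the systems $\boldsymbol\mu$ and $\boldsymbol\nu$ differ in only one position, where their profiles are $\mu$ and $\nu$. There is a function $y:[0,2]\to[0,1]$, nonincreasing in one-sided mode, such that
\begin{equation}\label{eq:dual}
\val_k(\boldsymbol\mu)-\val_k(\boldsymbol\nu)\le\int y\,d\mu-\int y\,d\nu.
\end{equation}
Moreover, if $\mu$ and $\nu$ have the same mass, then
\begin{equation}\label{eq:exch}
\val_k(\boldsymbol\mu)-\val_k(\boldsymbol\nu)\le\frac{14}{\gamma^2}\,\|\Phi_\mu-\Phi_\nu\|_\infty.
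\end{equation}
\end{lemma}
\begin{proof}
The dual of~\eqref{eq:val} minimizes $y_0+\sum_ia_iy_i$ over nonnegative variables satisfying $y_0+\sum_{i\in j}y_i\ge U(z_j)$ for all columns $j$. Fix an optimal dual solution for $\boldsymbol\nu$. A \emph{completion} $j'$ consists of a shape containing the changed position and one atom from each of its other positions. Let $z_{j'}$ be the total length of these atoms, and define
\[
y(z)=\max\Bigl\{0,\ \max_{j'}\Bigl(U(z+z_{j'})-y_0-\sum_{i\in j'}y_i\Bigr)\Bigr\}.
\]
Dual feasibility gives $y(z_i)\le y_i$ for every atom $i$ of $\nu$. Giving each atom $(z,a)$ of $\mu$ the dual value $y(z)$, and keeping the other values, yields a feasible dual solution for $\boldsymbol\mu$. This proves~\eqref{eq:dual}. The range of $y$ and its monotonicity in one-sided mode follow from those of $U$.

The function $y$ is also $(2/\gamma)$-Lipschitz, and $y(z)+z^2/\gamma^2$ is convex, because both properties are preserved by shifts and maxima. Hence $y''$ is a signed measure on $(0,2)$ whose negative part has mass at most $4/\gamma^2$. Its signed total is at most $4/\gamma$, so its total variation is at most $4/\gamma+8/\gamma^2$. Comparing derivatives shows that
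\[
y(z)=y(0)+y'(2^-)\,z-\int_{(0,2)}\min\{z,s\}\,y''(ds).
\]
Integrate this against $\mu-\nu$. If the masses are equal, the first term vanishes. The remaining terms are at most $(6/\gamma+8/\gamma^2)\|\Phi_\mu-\Phi_\nu\|_\infty$, which proves~\eqref{eq:exch}.
\end{proof}

The Lipschitz property alone would bound the loss by the $L^1$ distance between the derivatives of $\Phi_\mu$ and $\Phi_\nu$. The point of~\eqref{eq:exch} is that it suffices to approximate the functions themselves.

\subsection{Classifying profiles}
Let $\eta$ and $\rho$ be the largest powers of two satisfying
\begin{equation}\label{eq:par}
\eta\le\frac{\gamma^3}{700(H+1)},\qquad\rho\le\frac{\eta}{mQ}.
\end{equation}
The \emph{grid masses} are $0$ and those numbers $(1-\eta)^i$, $i=0,1,\dots$, that are at least $\rho$. For a profile $\mu$ of mass $a\le1$, let $a'$ be the largest grid mass not exceeding $(1-\eta)a$. Then
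\begin{equation}\label{eq:mass}
a'\ge(1-\eta)^2a\qquad\text{or}\qquad(1-\eta)^2a<\rho.
\end{equation}
The \emph{trimmed profile} $\mu^\circ$ has mass $a'$. In two-sided mode it is a multiple of $\mu$. In one-sided mode it consists of the shortest atoms of $\mu$, the last of which may be taken in part.

A \emph{test} prescribes the mass of a profile $\nu$, and upper and lower bounds on $\Phi_\nu$ at finitely many points. These conditions are linear in the masses of the atoms. The \emph{diameter} of a test is the supremum of $\|\Phi_\nu-\Phi_{\nu'}\|_\infty$ over the profiles $\nu,\nu'$ that pass it.

\begin{lemma}[Few tests suffice]\label{lem:tests}
One can enumerate a family of tests, each of encoding length polynomial in $1/\eta$ and $\log(1/\rho)$, with the following property. For every profile $\mu$ of mass at most $1$, the profile $\mu^\circ$ passes a test of diameter at most $8(\eta W(\mu)+\rho)$. The size of the family is
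\[
2^{O(1/\eta+\log(1/\rho))}\ \text{ in two-sided mode},\qquad
2^{O(\eta^{-1/2}\log^2(1/\eta))}\log^2(1/\rho)\ \text{ in one-sided mode}.
\]
\end{lemma}
\begin{proof}
Write $W=W(\mu)$ and $\Phi=\Phi_{\mu^\circ}$. The test prescribes the mass $a'$, for which there are $O(\eta^{-1}\log(1/\rho))$ choices. If $a'=0$, nothing more is needed, so assume $a'>0$.

\emph{Two-sided mode.} Let $\tau$ be the least power of two with $\tau\ge\max\{\eta W,\rho\}$. Put $s_0=0$. While $s_i<2$, let $h_i$ be the largest power of two in $[\rho,2]$ such that $\Phi(s_i+h_i)-\Phi(s_i)\le\tau$, and put $s_{i+1}=s_i+h_i$. Such a power exists because $\Phi$ is $1$-Lipschitz.

By concavity, the sequence $(h_i)$ is nondecreasing. If $h_i<2$, a step of length $2h_i$ would raise $\Phi$ by more than $\tau$, so the actual step raises it by more than $\tau/2$. A step of length $2$ is the last one. Since $\Phi\le W$, there are at most $2/\eta+1$ steps.

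Put $v_i=\lfloor\Phi(s_i)/\tau\rfloor$, so that $v_0=0$ and $v_{i+1}-v_i\in\{0,1\}$. The test requires $v_i\tau\le\Phi_\nu(s_i)\le(v_i+1)\tau$ for all $i$. By monotonicity, its diameter is at most $2\tau\le4(\eta W+\rho)$.

The test is specified by $a'$, $\tau$, the sequence $(h_i)$, and the bits $v_{i+1}-v_i$. There are at most $2^{n+J}$ nondecreasing sequences of length $n$ in an ordered set of size $J$. Here $n\le2/\eta+1$ and $J=O(\log(1/\rho))$, which gives the stated count.

\emph{One-sided mode.} Let $u$ be the least power of two with $u\ge\max\{W/a,\rho\}$. Trimming removes a mass of at least $\eta a$ from the longest atoms. Hence $\mu^\circ$ is supported on $[0,u/\eta]$, and its mean is at most $u$. The function $F(s)=\Phi(us)/(a'u)$ is therefore concave, nondecreasing and $1$-Lipschitz. It satisfies $F(0)=0$ and $F\le1$, and it is constant on $[1/\eta,\infty)$.

Put $\delta=\sqrt\eta$. Take the following $O(\delta^{-1}\log(1/\eta))$ lines, all lying above $F$:
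\begin{itemize}
\item the line $s\mapsto s$ and the horizontal line at height $F(1/\eta)$;
\item a supporting line at each power of $1+\delta$ in $[\eta,2/\eta]$;
\item the supporting line with each slope that is a power of $1+\delta$ in $[\eta^2/2,1]$.
\end{itemize}
We claim that their minimum is at most $F+\eta$ on $[0,1/\eta]$. For $s<\eta$, the first line suffices. Otherwise let $\theta$ be a supporting slope at $s$. If $\theta<\eta^2$, the horizontal line suffices. In the remaining case, one listed line touches $F$ at a point of $[s,(1+\delta)s]$. Another has slope in $[\theta/(1+\delta),\theta]$ and touches $F$ at a point of $[s,\infty)$. Take the steeper of the two, and denote its slope by $\theta'$. By concavity, it touches $F$ at some $s'\in[s,(1+\delta)s]$. At $s$, it exceeds $F$ by at most
\[
(\theta-\theta')(s'-s)\le\delta^2\theta s\le\delta^2F(s)\le\eta.
\]

Round the slopes up to multiples of $\eta^2$ and the intercepts up to multiples of $\eta$. The minimum $F_0$ of the rounded lines satisfies $F\le F_0\le F+3\eta$ on $[0,1/\eta]$. The test requires
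\[
F_0(s)-3\eta\le\frac{\Phi_\nu(us)}{a'u}\le F_0(s)\quad(s=0,\eta,2\eta,\dots,1/\eta),\qquad
\frac{\Phi_\nu(2)}{a'u}\le F_0(1/\eta).
\]
By monotonicity and the Lipschitz bound, its diameter is at most $4\eta a'u\le8(\eta W+\rho)$. There are $O(\eta^{-3})$ choices for each line and $O(\log(1/\rho))$ choices for $u$, which gives the count.
\end{proof}

\subsection{The dynamic program}
A \emph{signature} for a block chooses one test for each combination of an OD pair and a pattern. For every block and signature we store at most one stock. The levels $h=0,\dots,H$ are processed in order. Each block $X\in\Pi_h$ has a number of \emph{sources}, and each source defines a polyhedron of stocks on $X$, whose coordinates are the masses of the items.
\begin{itemize}
\item If $h=0$ and $X=\{e\}$, a source is a grid load $c_e$. Its polyhedron consists of all stocks with this load.
\item If $h\ge1$, a source consists of one stored stock for each child of $X$, and the loads are inherited. A possible item for pair $k$ is a union of at most one item for pair $k$ from each child, provided that this union is a fragment of $X$ of length at most $2$. For each item of a child, the masses of the unions that use it must add up to at most its own mass.
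\end{itemize}
All stocks from one source have the same price. For each signature and source, linear programming decides whether some stock in the polyhedron passes all tests of the signature. If any source succeeds, we take a successful source of least price and store a vertex solution, omitting items of mass zero.

Finally, we inspect each stored stock on $\EE$. We send $D_ka$ along each item $(k,\sigma)$ of mass $a$ that is a route in $\PP_k$ with positive reward. If this flow and the loads of the stock form a certificate, we return it.

\begin{proposition}[A certificate is found]\label{prop:dp}
Suppose that there is a feasible flow in which every route used by a pair $k$ has cost in $[L_k/(1+\xi),L_k]$. In one-sided mode, suppose only that these costs are at most $L_k$. Then the dynamic program returns a certificate.
\end{proposition}
\begin{proof}
Let $x$ be the loads of this flow, so that $N(x)\le Z$. Let $c_e$ be the least grid load with $c_e\ge x_e$. By~\eqref{eq:growth} and~\eqref{eq:cmin},
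\[
N(c)\le\bigl((1+\xi)^{r+1}+\xi\bigr)Z\le(1+\gamma)Z,
\]
and every route $p$ used by pair $k$ satisfies
\[
C_p(x)\le C_p(c)\le\bigl((1+\xi)^r+\xi\bigr)L_k\le(1+\gamma^2)L_k.
\]
In either mode, each used route therefore has reward at least $1-\gamma^2$ under the loads $c$.

We show by induction on $h$ that there are stored stocks on the blocks of $\Pi_h$, of total price at most $N(c)$, whose systems satisfy
\begin{equation}\label{eq:inv}
\val_k\ge1-\gamma^2-339(h+1)\eta/\gamma^2\qquad\text{for all }k\in[K].
\end{equation}

\emph{Step 1: Inducing stocks.} For $h=0$, take the given flow, with the amounts of pair $k$ divided by $D_k$, and the loads $c$. For $h\ge1$, take optimal solutions of~\eqref{eq:val} for the stocks on $\Pi_{h-1}$ supplied by induction, and discard the columns of reward zero. In both cases, each pair has a weighted family of routes, with total weight at most $1$ and lengths at most $2$.

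For $X\in\Pi_h$, give the item $(k,\sigma)$ the total weight of the routes $p$ of pair $k$ with $p\cap X=\sigma$. This defines a stock in the polyhedron of a source of $X$. The total price is unchanged. The weighted routes are feasible in~\eqref{eq:val} for the new systems, so no reward is lost. Each profile has mass at most $1$. For each pair, the numbers $W(\mu)$ of its profiles add up to the weighted sum of the route lengths, which is at most $2$.

\emph{Step 2: Trimming.} Replace every profile $\mu$ by $\mu^\circ$. Only masses decrease, so each stock stays in its polyhedron. To bound the loss for a pair $k$, first multiply all its profiles by $(1-\eta)^2$. Scaling a solution of~\eqref{eq:val} shows that this loses at most $2\eta$.

Then change $(1-\eta)^2\mu$ into $\mu^\circ$, one position at a time, and apply~\eqref{eq:dual}. In the first case of~\eqref{eq:mass}, nothing is lost. Indeed, the mass does not decrease, and the average of $y\ge0$ under $\mu^\circ$ is at least its average under $\mu$. In one-sided mode, this uses that $y$ is nonincreasing. In the second case, at most $\rho$ is lost, because $y\le1$. The total loss in this step is at most $2\eta+mQ\rho\le3\eta$.

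\emph{Step 3: Exchanging.} Lemma~\ref{lem:tests} gives a signature that the trimmed stock on $X$ passes. The program has therefore stored a stock with this signature and no greater price. Use it in place of the trimmed stock, for every $X\in\Pi_h$. Applying~\eqref{eq:exch} to one position at a time shows that each pair loses at most
\[
\frac{14}{\gamma^2}\cdot8\,(2\eta+mQ\rho)\le\frac{336\eta}{\gamma^2}.
\]
This proves~\eqref{eq:inv}.

For $h=H$, inequality~\eqref{eq:inv} and the choice~\eqref{eq:par} give $\val_k\ge1-\gamma$ for all $k$. Since $U\le1$, the items of pair $k$ that are routes with positive reward have total mass at least $1-\gamma$. Positive reward gives the required bounds on the route costs, and the price is at most $(1+\gamma)Z$. The stock therefore yields a certificate.
\end{proof}

\subsection{Proof of the main result}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
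Put $\gamma=(\eps/(20r))^2$.

\emph{Choosing the targets.} Consider a WE of an optimal selection. A pair with $\lambda_k=0$ uses only edges whose cost is identically zero. We try every subset of the pairs that have a route of this kind. Each pair in the subset receives one such route and is deleted from the instance, which affects no cost. If no pair remains, the total cost is zero. We may thus assume that $\lambda_k>0$ for all $k$.

Some route of pair $k$ carries at least $2^{-m}D_k$. Hence $\lambda_k$ is at least the smallest positive cost coefficient times $\min\{1,2^{-m}D_k\}^r$. Also $\lambda_k\le\sum_eC_e(\sum_jD_j)$. For each $L_k$ we try all powers of $1+\xi$ from this lower bound to $1+\xi$ times this upper bound. There are $(|I|/\xi)^{O(K)}$ choices in all. One of them satisfies $\lambda_k\le L_k\le(1+\xi)\lambda_k$ for every $k$, and Proposition~\ref{prop:dp} applies to it. Among all certificates returned, we keep one with the smallest $Z$. Then $Z\le(1+\xi)\Lambda^*$.

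\emph{Accuracy.} For part 1, use two-sided mode. Lemma~\ref{lem:cert} gives a selection of cost at most $(1+9\eps/20)(1+\xi)\Lambda^*\le(1+\eps)\Lambda^*$.

For part 2, use one-sided mode, and rescale the flow of each pair to its exact demand. The loads are then at most $c_e/(1-\gamma)$. By~\eqref{eq:growth}, each route used by pair $k$ costs at most $(1+\gamma)(1-\gamma)^{-r}L_k$. Now apply Lemma~\ref{lem:fair} and the inequality $(1+\gamma)(1-\gamma)^{-r}(1+\xi)\le1+\eps$.

For part 3, a route of identically zero cost is optimal if one exists. Otherwise the optimal maximum cost lies between the bounds above. Apply the one-sided argument to an optimal flow and return the rescaled flow.

\emph{Size of the linear programs.} A vertex solution has no more positive coordinates than there are constraints other than nonnegativity. The number of items in a stored stock thus exceeds the total for its children by at most one plus the number of constraints in a signature. This growth is additive over at most $m(H+1)$ blocks. Since a block has at most two children, all programs have polynomially many variables and constraints.

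The entries of their matrices are $0$, $1$, demands, and numbers $\min\{z,s\}$, all of polynomial encoding length. The masses from the children occur only on the right-hand side. By Cramer's rule, a common denominator for a stored stock is the product of those for its children and one integer of polynomial length. These lengths also grow additively, and all masses are at most $1$. Each program therefore has size polynomial in $|I|$, $K$, $Q$ and $1/\xi$.

\emph{Number of linear programs.} Let $T$ be the size of the family in Lemma~\ref{lem:tests}, raised to the power $KQ$. Each block has at most $T$ signatures. It has at most $T^2$ sources if $h\ge1$, and one source per grid load if $h=0$. We have $1/\eta=O(\gamma^{-3}\log m)$ and $\log(1/\rho)=O(\log(mQ/\eta))$.

In two-sided mode, $\log T$ is at most $\gamma^{-3}\log m$ times a function of $w$ and $K$. This proves part 1. In one-sided mode, $\log T\le A(\log m)^{2/3}\le A^3+\log m$ for some $A$ depending only on $w$, $K$ and $\gamma$. This proves parts 2 and 3.
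\end{proof}

\section{Route removal for varying demand}
A removal that helps at one demand can hurt at another~\cite{VC}. The next result shows that a short list of selections serves a whole range of demands.

\begin{corollary}[A schedule of removals]\label{cor:demand}
Fix $w$, $K$, $r$ and $\eps$ in the setting of Theorem~\ref{thm:main}.
\begin{enumerate}
\item Let the demands be $\theta D_1,\dots,\theta D_K$, where $\theta$ ranges over a given interval $[\theta^-,\theta^+]$ with rational endpoints and $\theta^->0$. In polynomial time, one can split the range into $1+O((r/\eps)\log(\theta^+/\theta^-))$ intervals and find for each a selection that is within a factor $1+\eps$ of optimal throughout it.
\item Let $K=r=1$, and let the coefficients be integers in $[0,R]$, where $R\ge1$. Keeping all routes is within a factor $1+\eps$ of optimal at every demand outside $[1/(mR),\,m^2R/\eps]$. Hence a schedule for all demands can be computed in polynomial time.
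\end{enumerate}
\end{corollary}
\begin{proof}
\emph{Part 1.} Fix a selection $\RS$. Let $V(\theta)$ be the minimum of $\sum_e\int_0^{f_e}C_e$ over its feasible flows at level $\theta$. Let $\psi_\RS(\theta)=\sum_kD_k\lambda_k$ be the total cost at WE divided by $\theta$. Convexity and the WE condition give
\[
V(\theta')\ge V(\theta)+(\theta'-\theta)\psi_\RS(\theta).
\]
On the other hand, scaling flows shows that $V$ is a minimum of polynomials in $\theta$ of degree at most $r+1$ with nonnegative coefficients. So $V$ is concave as a function of $\theta^{r+1}$. Together, these facts show that $V'=\psi_\RS$, that $\psi_\RS$ is nondecreasing, and that $\psi_\RS(\theta)/\theta^r$ is nonincreasing. The last property passes to $\psi^*=\min_\RS\psi_\RS$.

Use intervals whose endpoints have ratio at most $1+\eps/(4r)$. At each right endpoint $\theta_j$, apply Theorem~\ref{thm:main} with accuracy $\eps/3$. For the resulting selection and any $\theta$ in the interval,
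\[
\psi_\RS(\theta)\le\psi_\RS(\theta_j)\le\Bigl(1+\frac\eps3\Bigr)\Bigl(1+\frac{\eps}{4r}\Bigr)^r\psi^*(\theta)\le(1+\eps)\psi^*(\theta).
\]

\emph{Part 2.} Write $C_e(x)=\alpha_ex+\beta_e$. At demand $D$, let $x$ and $\lambda$ be the loads and cost at a WE of the full game. Let $y$ and $\widetilde\lambda$ be those of any selection.

Suppose that $D\le1/(mR)$. Let $\PP^0$ be the set of routes with the least free-flow cost $b$. These routes always cost at most $b+1$, and all others cost at least $b+1$. A WE of $\PP^0$ is thus a WE of the full game, and $\lambda\le b+1$. It also minimizes the total cost on $\PP^0$, since both objectives reduce there to minimizing $\sum_e\alpha_ef_e^2$. Whether or not the WE of the selection uses a route outside $\PP^0$, it follows that $\widetilde\lambda\ge\lambda$.

Suppose that $D\ge m^2R/\eps$. If the WE of the selection uses a route of constant cost, then $\lambda\le\widetilde\lambda$. Otherwise some edge with $\alpha_e\ge1$ has $y_e\ge D/m$, so $\widetilde\lambda\ge mR/\eps$. Moreover,
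\[
D\lambda\le\sum_e(\alpha_ex_e+\beta_e)y_e\le\sum_e\Bigl(\frac{\alpha_e}2(x_e^2+y_e^2)+\beta_ey_e\Bigr)\le\frac D2\bigl(\lambda+\widetilde\lambda+mR\bigr).
\]
Hence $\lambda\le\widetilde\lambda+mR\le(1+\eps)\widetilde\lambda$.
\end{proof}

\section{Limits of efficient route removal}
We finish by showing that the running time in Theorem~\ref{thm:main} cannot be made polynomial in any one of $1/\eps$, $w$ and $K$, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}[Each restriction is needed]\label{thm:hard}
There is a constant $\eps_0>0$ such that the following hold for affine costs.
\begin{enumerate}
\item For one OD pair on a multigraph with three vertices, it is NP-hard to decide whether the game is subject to BP, even if all numerators and denominators in the input are polynomially bounded. Unless $\mathrm{P}=\mathrm{NP}$, there is no fully polynomial approximation scheme for $\Lambda^*$ on these networks.
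\item For one OD pair on acyclic networks of unrestricted treewidth, it is NP-hard to approximate $\Lambda^*$ within a factor $1+\eps_0$.
\item For an unrestricted number of OD pairs on networks of treewidth two, it is NP-hard to approximate $\Lambda^*$ within a factor $1+\eps_0$.
\end{enumerate}
\end{theorem}

For affine costs, the cost of a listed selection is found by convex quadratic programming. The theorem therefore also applies to algorithms that only output a selection.

Parts 1 and 2 use a common construction. Consider $n$ bins of integer capacity $B$, and objects with positive integer sizes $s_i$ of total $nB$. Each object is allowed in some of the bins. Each bin $j$ has a color $\chi_j\in[q]$, and bins that allow a common object have different colors. Put $\sigma_i=s_i/B$, and let $0<\kappa\le1/(2q)$.

For each object $i$, create an edge leaving the origin, with cost $x/\sigma_i$. For each bin $j$, create an edge entering the destination, with cost $\kappa(\chi_jx+2(q-\chi_j))$. Join the former to the latter by an edge of cost zero whenever $i$ is allowed in $j$. The demand is $n$. For a feasible flow, denote the loads of the object and bin edges by $x_i$ and $y_j$. Since $\sum_i(x_i-\sigma_i)=\sum_j(y_j-1)=0$, the total cost equals
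\begin{equation}\label{eq:square}
C_0+\sum_i\frac{(x_i-\sigma_i)^2}{\sigma_i}+\kappa\sum_j\chi_j(y_j-1)^2,\qquad C_0=n+\kappa\sum_j(2q-\chi_j)\le2n.
\end{equation}
Call object $i$ \emph{off} if $|x_i-\sigma_i|\ge\sigma_i/(4B)$, and call bin $j$ \emph{off} if $|y_j-1|\ge1/(4qB)$. A bin is \emph{clean} if neither it, nor an object allowed in it, nor a bin allowing such an object is off.

\begin{lemma}[Equilibria encode packings]\label{lem:gadget}
If the objects can fill all bins exactly, then $\Lambda^*\le C_0+2n\kappa^2q^2$. Conversely, at a WE of any selection with total cost at most $C_0+4n\kappa^2q^2$, the following hold.
\begin{enumerate}
\item At most $64n\kappa q^4B^3$ objects and bins are off.
\item Bins that are not off and have different colors have different costs.
\item The objects that send flow to a clean bin send all their flow there, and their sizes add up to $B$.
\end{enumerate}
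\end{lemma}
\begin{proof}
Given an exact packing, keep the routes that join each object to its bin. The objects in bin $j$ share its flow in proportion to their sizes. The game thus reduces to parallel edges with costs $y+\kappa(\chi_jy+2(q-\chi_j))$. At $y=1$ these costs lie in $[1+\kappa q,1+2\kappa q]$, and hence so does the cost at WE. All these edges are used and have slope at least $1$, so $|y_j-1|\le\kappa q$. The first claim now follows from~\eqref{eq:square}.

For the converse, each off object or bin contributes at least $\kappa/(16q^2B^3)$ to the sums of squares in~\eqref{eq:square}. This gives part 1. A bin that is not off has cost within $\kappa/4$ of $\kappa(2q-\chi_j)$, which gives part 2.

All used routes have equal cost, so an object cannot send flow to two bins of different costs. The objects that send flow to a clean bin $j$ therefore send all of it there. Let $\sigma$ be the sum of their $\sigma_i$. Then $|y_j-\sigma|\le\sigma/(4B)$ and $|y_j-1|<1/(4B)$. These inequalities give $\sigma<2$ and then $|\sigma-1|<1/B$. As $B\sigma$ is an integer, $\sigma=1$.
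\end{proof}

We also use the following result of Petrank~\cite{Pet} on three-dimensional matching. There are constants $b$ and $\delta_0>0$ for which the following problem is NP-hard. The input consists of three disjoint sets of size $t$ and $n$ triples with one element from each set, where every element lies in at least one and at most $b$ triples. One must distinguish the case in which there are $t$ disjoint triples from the case in which there are at most $(1-\delta_0)t$. Note that $n\le bt$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Part 1.} Let every object be allowed in every bin. Deciding whether an exact packing exists is strongly NP-hard, since this contains \textsc{3-Partition}~\cite{GJ}. We may assume $n\ge2$. Take $q=n$, $\chi_j=j$ and $\kappa=1/(65nq^4B^3)$. Contracting the edges of cost zero to one middle vertex changes neither the routes nor their costs. Add an edge from the origin to the destination with constant cost $\tau=C_0/n+3\kappa^2q^2$.

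Suppose that a selection has a WE of cost less than $\tau$ per driver. The new edge is then unused. By Lemma~\ref{lem:gadget}, nothing is off, an exact packing exists, and all bin edges are used and have different costs. The last property is impossible when all routes are kept, so the full game has cost exactly $\tau$ per driver.

Thus $\Lambda^*=n\tau$ if there is no exact packing, and $\Lambda^*\le n\tau-n\kappa^2q^2$ if there is one. The game is subject to BP exactly in the second case. The relative gap is at least an inverse polynomial, which excludes a fully polynomial scheme.

\emph{Part 2.} We pass from matchings to packings as in~\cite{LST}. The bins are the triples, and $B=2$. Each element of the second and third sets gives one object of size $1$. Each element of the first set that lies in $d$ triples gives $d-1$ objects of size $2$. An object is allowed in the triples that contain its element. The total size is $2n$, and a greedy coloring needs at most $q=3b$ colors.

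A perfect matching gives an exact packing, and hence $\Lambda^*\le C_0+2n\kappa^2q^2$. Conversely, suppose that $\Lambda^*\le C_0+4n\kappa^2q^2$. Each off object or bin prevents at most $3b$ bins from being clean. If $\kappa$ is a sufficiently small constant, Lemma~\ref{lem:gadget} shows that fewer than $\delta_0t$ bins are not clean.

Consider an element of the first set all of whose triples are clean. It has too few objects to fill all these bins, so one of them is filled by its two objects of size $1$. Choose one such triple for each of these elements. The chosen triples are disjoint, and there are more than $(1-\delta_0)t$ of them. Since $C_0\le2n$, the two cases differ by a constant factor.

\emph{Part 3.} Create two hubs $h,h'$, a vertex for each triple and each element, and one further vertex $z$. For each triple $u$, add edges $(u,h)$ and $(u,h')$ with costs $x$ and $6$. For each element $v$, add edges $(h,v)$ and $(h',v)$ with costs $x$ and $2$. Add edges $(h,z)$ and $(h',z)$ of cost zero. The treewidth is two. Each triple sends demand $1$ to each of its three elements and demand $3$ to $z$.

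Each OD pair has two routes, and the route through $h'$ has constant cost. At a WE of any selection, move every pair that uses this route entirely onto it. No driver's cost increases. Some optimal selection therefore keeps a single route for each pair. For such a selection, let $x_u$ and $x_v$ be the integer loads on $(u,h)$ and $(h,v)$. Its total cost is $33n-3t+P$, where
\[
P=\sum_u(x_u-3)^2+\sum_v(x_v-1)^2.
\]
A perfect matching gives $P=0$: its triples send their unit demands through $h$, the other triples send their demand $3$ through $h$, and all remaining traffic uses $h'$.

Conversely, at most $P$ triples and elements have a nonzero term in $P$. Let $M$ be the set of triples that send exactly their three unit demands through $h$. If an element and all its triples have zero terms, then exactly one triple of $M$ contains it. At most $3P$ elements fail this condition. Deleting from $M$ the triples that contain such elements leaves disjoint triples that cover all but at most $9bP$ elements. If there are at most $(1-\delta_0)t$ disjoint triples, it follows that $P\ge\delta_0t/(3b)\ge\delta_0n/(3b^2)$. This is again a constant-factor gap.
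\end{proof}

\section{Conclusion}
For bounded treewidth, a bounded number of OD pairs, and polynomial costs of bounded degree with nonnegative coefficients, the best equilibrium obtainable by removing routes can be approximated to any fixed accuracy in polynomial time. Finding it exactly is NP-hard already on three vertices with affine costs. This answers the selection question of~\cite{VC} for networks of bounded treewidth.

The dependence of our running times on the parameters is severe, and we do not claim that the algorithm is practical. We do not know whether the exponent can be made independent of $\eps$ for route removal with nonlinear costs. Our results also leave open whether an approximation scheme exists for planar networks with one OD pair.

\end{document}
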